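\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,cite,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\tcolorboxenvironment{assumption}{colback=blue!5,boxrule=.4pt,sharp corners,left=1pt,right=1pt}
\tcolorboxenvironment{theorem}{colback=orange!10,boxrule=.4pt,sharp corners,left=1pt,right=1pt}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pm}{\mathrm{P}}
\newcommand{\Lp}{\mathcal{L}_p}
\newcommand{\CVaR}{\mathrm{CVaR}}

\begin{document}
\title{Sharp Conditions for Strong Duality in\\ Nonconvex Risk-Constrained Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give sharp conditions for strong duality in two-step compositional risk-constrained learning with nonconvex losses. Nonatomic features and decomposable policies do not suffice for general outer risk measures, and the known remedy averages the loss before its risk is evaluated. We prove strong duality without such averaging, for any number of conditional value-at-risk (CVaR), mean-absolute deviation (MAD), mean-variance and expectile functionals. Our condition is that the part of the conditional risk which the predictor cannot influence is flat, that is, a mixture of uniform laws on segments at least as long as the range of the part which it can influence. For a single risk-averse functional, and for binary decisions, all law-invariant convex risk measures are covered. With one such functional, flatness is also necessary. With $r$ of them and isotropic Gaussian baselines, the critical standard deviation lies between $\sqrt{r/(2\pi)}$ and $\sqrt{r/(8\ln 2)}$. Lastly, we identify the coherent risk measures for which nonatomicity alone suffices: they are exactly the hereditarily narrow ones, in the sense of Banach space theory.
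\end{abstract}

\section{Introduction}
Requirements of fairness, safety or robustness enter classification and regression most directly as constraints. The resulting problems are usually nonconvex and are usually solved through their Lagrangian duals, so one needs to know when the dual has the value of the primal. If the objective and the constraints are expectations, Lyapunov's convexity theorem settles the matter: nonatomic features, decomposable policies and Slater's constraint qualification (CQ) give strong duality for arbitrary losses \cite{Luo,Chamon,KP}. Learning guarantees built on this fact were recently obtained in \cite{Rahimi}.

Expectations say little about tails. Kalogerias and Pougkakiotis \cite{KP} therefore proposed a two-step model, in which an inner risk mapping acts on the response and an outer risk measure acts on the features. Their main result \cite[Theorem 3]{KP} asserts strong duality, under the risk-neutral assumptions, for all real-valued, convex, lower semicontinuous and positively homogeneous outer risk measures. In this generality the assertion is false. The same authors give a mean-CVaR counterexample in the 2026 revision of \cite{KP2}; see also Example~\ref{ex} below.

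To our knowledge, that revision is the state of the art. It proves strong duality for convex functionals of the \emph{smoothed} form $\rho(\E\{\,\cdot\,|\bm H\})$, where the conditional expectation integrates out a nonatomic variable seen by the policy. This leaves out the cases that motivated \cite{KP}, such as the CVaR or the MAD of the conditional risk over the entire feature vector.

Our contributions concern the original, unsmoothed model. First, we prove strong duality whenever the conditional risks contain a sufficiently spread, policy-independent baseline (Theorem~\ref{thm:main}). Risk levels are unrestricted, and smoothed functionals may be present alongside unsmoothed ones. The risk-neutral theorem, and the smoothed theorem for continuous functionals on $\Lp$, $p<\infty$, are the special case with no unsmoothed functional. Second, we show that our condition is exact for one unsmoothed functional (Theorem~\ref{thm:exact}), and within $7\%$ of optimal for isotropic Gaussian baselines in every dimension (Theorem~\ref{thm:gauss}). Third, we determine the largest class of translation-equivariant risk measures, containing the expectation, for which \cite[Theorem 3]{KP} holds with no further assumption on the data (Theorem~\ref{thm:narrow}).

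The first result rests on an effect resembling dithering in quantization \cite{Schuchman}. Mixtures of long uniform laws were used by Wilson \cite{Wilson} for perfect sampling, and later in compression \cite{Hegazy}. The scalar Gaussian constant $\sqrt{8\ln2}$ is his. The third result uses the hereditarily narrow operators of Kadets, Kalton and Werner \cite{KKW}.

\paragraph*{\textbf{Notation}} We fix $p\in[1,\infty)$ and write $\mathbb N_m=\{0,\dots,m\}$, $\mathbb N_m^+=\{1,\dots,m\}$. The quantile function of $Z$ is $q_Z$. For $\alpha\in(0,1)$,
\begin{equation}\label{eq:cvar}
\alpha\,\CVaR_\alpha(Z)=\int_{1-\alpha}^1\! q_Z=\min_t\big[\alpha t+\E(Z-t)_+\big],
\end{equation}
with the minimum attained at $t=q_Z(1-\alpha)$ \cite{RU}.

\section{Lagrangian Duality in Risk-Constrained Learning}
Let $(\bm X_i,Y_i)\in\R^d\times\R$, $i\in\mathbb N_m$, be example vectors on a probability space $(\Omega,\mathscr F,\mu)$. Denote the law of $\bm X_i$ by $\Pm_i$ and the corresponding expectation by $\E_i$. As in \cite{KP}, a loss $\ell_i$ and an inner risk mapping $\widehat\rho_i$ obeying the substitution rule produce a function $F_i$ with
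\[
\widehat\rho_i\big(\ell_i(\bm f(\bm X_i),Y_i)\,|\,\bm X_i\big)=F_i(\bm f(\bm X_i),\bm X_i).
\]
We assume that the \emph{conditional risk} $Z_i(\bm f)\triangleq F_i(\bm f(\cdot),\cdot)$ is in $\Lp(\Pm_i)$ for all policies considered. Nothing else about $\ell_i$ or $\widehat\rho_i$ is used; in our examples, $\widehat\rho_i$ is the conditional expectation. Given convex and continuous outer risk measures $\rho_i\colon\Lp(\Pm_i)\to\R$, we set $R_i(\bm f)\triangleq\rho_i(Z_i(\bm f))$ and study
\begin{equation}
\boxed{\begin{array}{rl}
\underset{\bm f\in\mathcal F}{\mathrm{minimize}}&R_0(\bm f)\\
\mathrm{subject\ to}&R_i(\bm f)\le c_i,\quad i\in\mathbb N_m^+.
\end{array}}\tag{RCL}\label{eq:RCL}
\end{equation}
Its value is $\mathsf P^*$, and its dual function is
\[
\mathsf D(\bm\lambda)=\inf_{\bm f\in\mathcal F}\Big[R_0(\bm f)+\sum_{i\ge1}\lambda_i(R_i(\bm f)-c_i)\Big],\quad\bm\lambda\ge\bm 0.
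\]
\emph{Strong duality} means that $\mathsf D(\bm\lambda)=\mathsf P^*$ for some $\bm\lambda\ge\bm0$.

A \emph{pasting} of finitely many policies agrees with one of them on each cell of a finite Borel partition of $\R^d$. A class is \emph{decomposable} if it is closed under pasting. We shall reach strong duality through the following standard criterion (cf.\ \cite{KP2}).

\begin{lemma}\label{lem:sep}
Suppose that \eqref{eq:RCL} satisfies Slater's CQ, and that for all $\bm f^1,\bm f^2\in\mathcal F$ and $\varepsilon>0$ there is $\bm f\in\mathcal F$ with
\begin{equation}\label{eq:mid}
R_i(\bm f)\le\tfrac12R_i(\bm f^1)+\tfrac12R_i(\bm f^2)+\varepsilon,\quad i\in\mathbb N_m.
\end{equation}
Then \eqref{eq:RCL} exhibits strong duality.
\end{lemma}
\begin{proof}
Since $\mathsf D\le\mathsf P^*$, we may assume $\mathsf P^*$ finite. The closure of $\{(R_i(\bm f))_i:\bm f\in\mathcal F\}+\R_+^{m+1}$ is midpoint convex, hence convex. It misses the open convex set $\{\bm y:y_0<\mathsf P^*,\ y_i<c_i\text{ for }i\ge1\}$. Separation gives a nonzero $(\lambda_0,\bm\lambda)\ge\bm0$ such that $\lambda_0(R_0-\mathsf P^*)+\sum_{i\ge1}\lambda_i(R_i-c_i)\ge0$ on $\mathcal F$. A strictly feasible policy shows that $\lambda_0>0$, and we divide by $\lambda_0$.
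\end{proof}

We also use a classical rearrangement inequality \cite{Tchen}: among all couplings $(V,V')$ of two integrable laws, the countermonotone one minimizes $\E(V+V'-t)_+$ for every $t$. By \eqref{eq:cvar}, it minimizes every CVaR of the sum as well.

\begin{example}\label{ex}
Let $X=Y$ be uniform on $[0,1]$. Over Borel $f\colon[0,1]\to\{0,1\}$, minimize $\CVaR_{1/2}(\beta Y+f(X))$ subject to $\E\{1-f(X)\}\le1/2$. Put $\theta=\E f(X)$.

If $\beta=0$, the objective is $\min\{1,2\theta\}$. Thus $\mathsf P^*=1$, whereas $\mathsf D(\lambda)=\min\{\lambda/2,1-\lambda/2\}\le1/2$. All hypotheses of \cite[Theorem 3]{KP} hold, and its conclusion fails.

If $\beta=1$, the best policy with mean $\theta$ is $1_{[0,\theta]}$, and its loss is uniform on $[\theta,1+\theta]$. Its objective is $\theta+3/4$, so $\mathsf P^*=\mathsf D(1)=5/4$. The problem is still not equivalent to its convex relaxation, in which $f(x)=1-x$ attains the value $1$.
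\end{example}

\section{Strong Duality under Flat Baselines}
We now turn the second half of Example~\ref{ex} into a general theorem. Let $\Pm$ be a probability measure on $\R^d$ with $d\Pm_i=w_i\,d\Pm$ for all $i$. The average of the $\Pm_i$ always qualifies, so no $\Pm_i$ needs to dominate the others. In this section, $\E$ refers to $\Pm$ and $\bm X$ is the identity on $\R^d$. A set $I\subseteq\mathbb N_m$ lists the unsmoothed functionals.

\begin{assumption}\label{as:1}
There is a Borel statistic $\bm H$ of $\bm X$ such that the conditional law of $\bm X$ given $\bm H$ is a.s.\ nonatomic, and $\rho_i(Z)=\rho_i(\E_i\{Z|\bm H\})$ for all $Z$ and all $i\notin I$.
\end{assumption}

For nonatomic $\Pm$, a constant $\bm H$ accommodates ordinary expectations. Next, we separate the part of each conditional risk that the policy controls from the part that it does not.

\begin{assumption}\label{as:2}
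There are a Borel statistic $\bm C$ (the \emph{context}) determining $\bm H$ and all $w_i$, \emph{baselines} $S_i\in\Lp(\Pm_i)$ for $i\in\mathbb N_m$, \emph{widths} $\Delta_i=\Delta_i(\bm C)\ge0$ for $i\in I$, and a class $\mathcal F_0$ of \emph{base policies}, such that:
\begin{enumerate}
\item For $\bm g\in\mathcal F_0$, each \emph{excess risk} $b_i(\bm g)\triangleq Z_i(\bm g)-S_i$ is a function of $\bm C$, with values in $[0,\Delta_i]$ if $i\in I$.
\item The vectors $(Z_i(\bm f))_i$ have the same closure in $\prod_i\Lp(\Pm_i)$ whether $\bm f$ ranges over $\mathcal F$ or over the pastings of base policies.
\end{enumerate}
On $\{w_i=0\}$ we set $Z_i=S_i=\Delta_i=0$.
\end{assumption}

\begin{remark}
Let $\mathcal F$ consist of all Borel maps into an output set $\mathcal A$, and let $F_i(\bm z,\bm x)=S_i(\bm x)+b_i(\bm z,\bm C(\bm x))$. The constant policies serve as $\mathcal F_0$ if $\mathcal A$ is finite. By dominated convergence, they also do if the $b_i$ are bounded and continuous in $\bm z$. For squared loss, $S_i$ is the conditional variance of the response, and $b_i=(z-\E\{Y_i|\bm X_i\})^2$. Condition 2 admits nondecomposable classes too, an idea we take from the densely decomposable sets of \cite{KP2}.
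\end{remark}

\begin{definition}
Let $\bm\Delta\in\R_+^r$. A random vector $\bm S\in\R^r$, or its law, is \emph{$\bm\Delta$-flat} if for every $\bm v$ with $|v_i|=\Delta_i$ for all $i$,
\[
\bm S\overset{d}{=}\bm A+LU\bm v
\]
for some random $\bm A\in\R^r$ and $L\ge1$, where $U$ is uniform on $[0,1]$ and independent of $(\bm A,L)$.
\end{definition}

For $r=1$, these are the mixtures of uniform laws on intervals of length at least $\Delta$. Flatness survives mixing and the addition of an independent vector. In particular, $\sum_{\bm v}U_{\bm v}\bm v$, with independent uniform $U_{\bm v}$, is a bounded example in every dimension. Gaussians are treated in Theorem~\ref{thm:gauss}.

\begin{assumption}\label{as:3}
The conditional law of $(S_i)_{i\in I}$ given $\bm C$ is a.s.\ $(\Delta_i)_{i\in I}$-flat.
\end{assumption}

We call $\rho$ a \emph{threshold risk measure} if
\begin{equation}\label{eq:thr}
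\rho(Z)=\inf_{t\in\R}\Big[t+\sup_{\phi\in\Phi}\E\,\phi(Z-t)\Big]
\end{equation}
for a family $\Phi$ of convex Lipschitz functions. Such measures are law invariant, and they include the following.
\begin{itemize}
\item \emph{Optimized certainty equivalents} \cite{BT}, with $\Phi=\{\phi\}$. The choice $\phi(y)=y_+/\alpha$ gives CVaR. A non-Lipschitz convex $\phi$ is an increasing limit of Lipschitz ones and is covered as well. Thus $\phi(y)=y+\gamma y^2$ gives mean-variance.
\item \emph{MAD}, with $\Phi=\{\gamma|y|+\kappa y:\kappa\in\R\}$, since the supremum forces $t=\E Z$. Replacing $|y|$ by $y_+$ gives the first-order mean-upper-semideviation.
\item \emph{Shortfall risks} $\inf\{t:\E\chi(Z-t)\le0\}$ with $\chi$ convex and Lipschitz, such as the coherent expectiles. Here $\Phi=\{\kappa\chi:\kappa\ge0\}$.
\end{itemize}

General law-invariant measures are covered when the excess risks are \emph{pairwise ordered}. By this we mean that for $i,i'\in I$ there are signs $e_{ii'}=e_{ii'}(\bm C)\in\{\pm1\}$, with $e_{ii}=1$, such that for all $\bm g,\bm g'\in\mathcal F_0$,
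\begin{equation}\label{eq:ord}
e_{ii'}\big(b_i(\bm g)-b_i(\bm g')\big)\big(b_{i'}(\bm g)-b_{i'}(\bm g')\big)\ge0\quad\text{a.s.}
\end{equation}
This is automatic if $|I|=1$, if there are only two base policies, or if the $\Pm_i$, $i\in I$, are mutually singular. It also holds for the multiclass excess risks $b_i=\Delta_i1_{\{z\ne i\}}$, with $e_{ii'}=-1$ for $i\ne i'$.

We need two lemmas. The first is a familiar approximate form of Lyapunov's theorem.

\begin{lemma}\label{lem:half}
Under Assumption~\ref{as:1}, there are Borel $h_n\colon\R^d\to\{\pm1\}$ such that $\E_i\{h_nV|\bm H\}\to0$ in $\Lp(\Pm_i)$ for all $i$ and all $V\in\Lp(\Pm_i)$.
\end{lemma}
\begin{proof}
Take a Borel injection $\iota\colon\R^d\to[0,1]$. The conditional distribution function of $\iota(\bm X)$ given $\bm H$ is continuous, so its value $U$ at $\iota(\bm X)$ is uniform given $\bm H$. Let $h_n$ be the Rademacher functions of $U$. They are bounded and conditionally orthonormal, so Bessel's inequality and truncation give $\E\{h_nw_iV|\bm H\}\to0$ a.s. Dividing by $\E\{w_i|\bm H\}$ gives $\E_i\{h_nV|\bm H\}\to0$, $\Pm_i$-a.s. The sequence is dominated by $\E_i\{|V|\,|\bm H\}\in\Lp(\Pm_i)$.
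\end{proof}

The second lemma is the key step. A minimum of convex functions is in general not convex, but its average over a flat baseline is.

\begin{lemma}\label{lem:key}
Let $(S_i)_{i\in I}$ be integrable and $\bm\Delta$-flat. For $k\le K$ and $j\le n$, let $a_k\in\R$, $b_{ik}\in[0,\Delta_i]$ and $i_j\in I$, and let $\phi_j$ be convex and Lipschitz. Then
\[
G(\bm t)=\E\min_k\Big[a_k+\sum_j\phi_j(S_{i_j}+b_{i_jk}-t_j)\Big]
\]
is convex on $\R^n$ in each of the following cases:
\begin{itemize}
\item[(a)] the indices $i_j$ are distinct;
\item[(b)] there are signs $e_{ii'}$, with $e_{ii}=1$, such that $e_{ii'}(b_{ik}-b_{ik'})(b_{i'k}-b_{i'k'})\ge0$ for all $i,i',k,k'$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\delta_j=\Delta_{i_j}$ and $\widetilde{\bm S}=(S_{i_j})_j$. A term with $\delta_j=0$ does not depend on $k$ and adds a convex function to $G$, so we assume all $\delta_j>0$. Convexity passes to uniform limits. We may therefore mollify the $\phi_j$, and replace the minimum by
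\[
u(\bm s)=-\tau\ln\sum_k\exp\Big(-\tfrac1\tau\Big[a_k+\sum_j\phi_j(s_j+b_{i_jk})\Big]\Big),
\]
with $\tau>0$. Now $G(\bm t)=\E u(\widetilde{\bm S}-\bm t)$, and $u$ has bounded first and second derivatives. Let $\pi_k(\bm s)$ be the exponentials above, normalized to sum to one, and write $\phi'_{jk}=\phi_j'(s_j+b_{i_jk})$. Then $\partial_ju=\sum_k\pi_k\phi'_{jk}$, whence
\begin{equation}\label{eq:sand}
\phi_j'(s_j)\le\partial_ju(\bm s)\le\phi_j'(s_j+\delta_j).
\end{equation}
For $l\ne j$, we also have
\begin{equation}\label{eq:cross}
\partial_l\partial_ju=-\frac1{2\tau}\sum_{k,k'}\pi_k\pi_{k'}(\phi'_{jk}-\phi'_{jk'})(\phi'_{lk}-\phi'_{lk'}).
\end{equation}

Fix $\bm t$ and a row $j$ of the Hessian $M=\E\nabla^2u(\widetilde{\bm S}-\bm t)$. There is $\bm e\in\{\pm1\}^I$ with $e_{i_j}=1$ and $e_{i_l}M_{jl}\le0$ for all $l\ne j$. In case (a), these signs can be chosen independently. In case (b), $e_i=e_{i_ji}$ works, by \eqref{eq:cross} and the monotonicity of $\phi_j'$ and $\phi_l'$.

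Let $v_l=e_{i_l}\delta_l$. Flatness gives $\widetilde{\bm S}-\bm t\overset d=\bm A+LU\bm v$ with $L\ge1$. Integrating over $U$,
\[
(M\bm v)_j=\E\,\frac{\partial_ju(\bm A+L\bm v)-\partial_ju(\bm A)}{L}.
\]
By \eqref{eq:sand}, the numerator is at least $\phi_j'(A_j+L\delta_j)-\phi_j'(A_j+\delta_j)\ge0$. Hence $M_{jj}\delta_j\ge\sum_{l\ne j}|M_{jl}|\delta_l$. This holds for every $j$, so the symmetric matrix $(\delta_jM_{jl}\delta_l)$ is diagonally dominant with nonnegative diagonal. Therefore $M\succeq0$.
\end{proof}

We are ready for the main result.

\begin{theorem}\label{thm:main}
Let \eqref{eq:RCL} satisfy Assumptions \ref{as:1}--\ref{as:3} and Slater's CQ. Suppose that either
\begin{itemize}
\item[(a)] every $\rho_i$, $i\in I$, is a threshold risk measure; or
\item[(b)] every $\rho_i$, $i\in I$, is law invariant, and the excess risks are pairwise ordered.
\end{itemize}
Then \eqref{eq:RCL} exhibits strong duality.
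\end{theorem}
\begin{proof}
We verify \eqref{eq:mid}. By Assumption~\ref{as:2} and continuity of the $\rho_i$, it suffices to do so for pastings of base policies. So let $\bm f^1,\bm f^2$ belong to the class $\mathcal G$ of pastings of $\bm g_1,\dots,\bm g_K\in\mathcal F_0$. Write $Z_i^l=Z_i(\bm f^l)$ and $\bar Z_i=(Z_i^1+Z_i^2)/2$.

A \emph{test} is a tuple $(i,\phi,t^1,t^2)$ with $i\in I$, $\phi$ convex and Lipschitz, and $t^1,t^2\in\R$. With $\bar t=(t^1+t^2)/2$, a variable $W$ \emph{passes} the test if
\begin{equation}\label{eq:test}
\E_i\phi(W-\bar t)\le\tfrac12\sum_{l=1,2}\E_i\phi(Z_i^l-t^l).
\end{equation}
In case (a), choose $t_i^l$ attaining the infimum in \eqref{eq:thr} for $\rho_i(Z_i^l)$ within $\varepsilon/2$, and admit the tests $(i,\phi,t_i^1,t_i^2)$ with $\phi$ in the family $\Phi_i$ of $\rho_i$. In case (b), admit all tests.

\emph{Step 1: finitely many tests.} Fix admitted tests $(i_j,\phi_j,t_j^1,t_j^2)$, $j\le n$, and $\eta>0$. We claim that for some $\bm f\in\mathcal G$, each $Z_{i_j}(\bm f)$ passes the $j$-th test up to an error $\eta$, while
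\begin{equation}\label{eq:sm}
\big\|\E_i\{Z_i(\bm f)-\bar Z_i|\bm H\}\big\|_{\Lp(\Pm_i)}\le\eta,\quad i\notin I.
\end{equation}
Let $T(\bm f,\bm t)\in\R^n\times\prod_{i\notin I}\Lp(\sigma(\bm H),\Pm_i)$ have the components $\E_{i_j}\phi_j(Z_{i_j}(\bm f)-t_j)$ and $\E_i\{Z_i(\bm f)|\bm H\}$. It suffices to show that
\[
\bm y\triangleq\tfrac12T(\bm f^1,\bm t^1)+\tfrac12T(\bm f^2,\bm t^2)
\]
lies in the closure $\mathcal K$ of $T(\mathcal G,\bar{\bm t})+(\R_+^n\times\{0\})$.

If two members of $\mathcal G$ are pasted according to the signs in Lemma~\ref{lem:half}, the resulting values of $T(\cdot,\bar{\bm t})$ converge to the midpoint of their two values. So $\mathcal K$ is convex. Suppose $\bm y\notin\mathcal K$. The Hahn--Banach theorem gives a continuous linear functional $\Lambda$, represented by $\lambda_j\ge0$ and functions $\zeta_i(\bm H)$, such that
\[
\Lambda\bm y<G(\bar{\bm t}),\qquad G(\bm t)\triangleq\inf_{\bm f\in\mathcal G}\Lambda T(\bm f,\bm t).
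\]
The infimum is attained by choosing the best $\bm g_k$ at each point. Hence, up to a constant independent of $\bm t$,
\[
G(\bm t)=\E\min_k\Big[a_k+\sum_j\lambda_jw_{i_j}\phi_j\big(S_{i_j}+b_{i_j}(\bm g_k)-t_j\big)\Big],
\]
where $a_k=\sum_{i\notin I}w_i\zeta_ib_i(\bm g_k)$.

Given $\bm C$, only the baselines in this expression are random, and we apply Lemma~\ref{lem:key} to their conditional law. In case (b), it shows that $G$ is convex. In case (a), $\bm t^1$ and $\bm t^2$ lie in the subspace where $t_j$ depends only on $i_j$. There we merge the terms with equal $i_j$, and find that $G$ is convex on this subspace. In both cases $G(\bar{\bm t})\le\frac12G(\bm t^1)+\frac12G(\bm t^2)\le\Lambda\bm y$, a contradiction.

\emph{Step 2: all tests at once.} The policies from Step 1 form a net, indexed by the finite sets of admitted tests and by $\eta$. For $i\in I$, the quantile function of $Z_i(\bm f)$ lies between those of $\min_kZ_i(\bm g_k)$ and $\max_kZ_i(\bm g_k)$. The nondecreasing functions between these bounds form a compact subset of $\Lp(0,1)$, by Helly's theorem and dominated convergence. Along a subnet, the quantile functions thus converge to limits $q_i$, $i\in I$.

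Since $\Pm_i$ is nonatomic, it carries a uniform variable $U_i$. Then $W_i=q_i(U_i)$ passes all admitted tests with index $i$. Along the subnet, $R_i(\bm f)\to\rho_i(W_i)$ by law invariance and continuity. For $i\notin I$, \eqref{eq:sm} gives $R_i(\bm f)\to\rho_i(\bar Z_i)\le\frac12\sum_lR_i(\bm f^l)$.

\emph{Step 3: the risk of $W_i$.} In case (a), use $t=\bar t_i$ in \eqref{eq:thr}. By \eqref{eq:test},
\[
\rho_i(W_i)\le\tfrac12\sum_l\Big[t_i^l+\sup_{\phi\in\Phi_i}\E_i\phi(Z_i^l-t_i^l)\Big],
\]
which is at most $\frac12\sum_lR_i(\bm f^l)+\varepsilon/2$.

In case (b), let $q^l$ be the quantile function of $Z_i^l$, and $\bar q=(q^1+q^2)/2$. The tests with $\phi(y)=\pm y$ give $\int_0^1q_i=\int_0^1\bar q$. The test with $\phi(y)=y_+$ and $t^l=q^l(1-\alpha)$, together with \eqref{eq:cvar}, gives
\[
\int_{1-\alpha}^1q_i\le\alpha\bar t+\E_i(W_i-\bar t)_+\le\int_{1-\alpha}^1\bar q
\]
for all $\alpha$. So $W_i$ is below $\bar q(U_i)$ in the convex order. A convex, continuous, law-invariant functional on $\Lp$ of a nonatomic probability space is nondecreasing in that order \cite{Bellini}. Hence $\rho_i(W_i)\le\rho_i(\bar q(U_i))\le\frac12\sum_lR_i(\bm f^l)$.

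Thus \eqref{eq:mid} eventually holds along the subnet, and Lemma~\ref{lem:sep} completes the proof.
\end{proof}

\begin{remark}
Let $I=\emptyset$ and let $\mathcal F$ be decomposable. Assumptions \ref{as:2} and \ref{as:3} then hold trivially, with $\bm C=\bm X$, $S_i=0$ and $\mathcal F_0=\mathcal F$. We recover the smoothed result of \cite{KP2} within our model and, for constant $\bm H$, the risk-neutral result of \cite{KP}.
\end{remark}

\section{Sharpness of the Flatness Condition}
Flatness is a substantial restriction on the data. We now show that, as a condition on the law of a scalar baseline, it cannot be weakened. We first need a way to recognize it.

\begin{lemma}\label{lem:crit}
A $C^1$ probability density $\psi$ on $\R$ with integrable derivative is $\Delta$-flat if
\begin{equation}\label{eq:crit}
\int_{t-\Delta}^t(\psi')_+\le\psi(t)\quad\text{for all }t.
\end{equation}
\end{lemma}
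\begin{proof}
Write $\psi=\psi_\uparrow-\psi_\downarrow$, where $\psi_\uparrow(t)=\int_{-\infty}^t(\psi')_+$. Both functions increase from $0$ to a common finite limit $M$, and \eqref{eq:crit} reads $\psi_\downarrow(t)\le\psi_\uparrow(t-\Delta)$. For $y\in(0,M)$, the set $J_y=\{t:\psi_\downarrow(t)\le y<\psi_\uparrow(t)\}$ is a bounded interval. If $a$ is the largest point with $\psi_\uparrow(a)\le y$, then $J_y\supseteq(a,a+\Delta]$. Finally, $\psi=\int_0^M1_{J_y}\,dy$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $\nu$ be a law on $\R$ with finite $p$-th moment, and let $\Delta>0$. Consider the strictly feasible instances of \eqref{eq:RCL} satisfying Assumptions \ref{as:1} and \ref{as:2} with constant context, $I=\{0\}$, $S_0\sim\nu$, $\Delta_0=\Delta$ and law-invariant $\rho_0$. All of them exhibit strong duality if and only if $\nu$ is $\Delta$-flat.

If $\nu$ is not $\Delta$-flat, strong duality already fails for a CVaR objective, finitely many labels and expectation constraints.
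\end{theorem}
\begin{proof}
Sufficiency is Theorem~\ref{thm:main}(b). Conversely, assume strong duality for the special instances in the last sentence. Let $X$ be uniform on $(0,1)$ and $Y=S=q_\nu(X)$. Fix $b_1>\dots>b_K$ in $[0,\Delta]$, and let $\mathcal F$ consist of all Borel maps into $\mathbb N_K^+$.

For a probability vector $\bm\theta$, let $f_{\bm\theta}$ equal $k$ on the $k$-th of consecutive intervals of lengths $\theta_1,\dots,\theta_K$. Put $V_{\bm\theta}=S+b_{f_{\bm\theta}(X)}$. The two summands are countermonotone. So $\CVaR_\alpha(V_{\bm\theta})$, which is continuous in $\bm\theta$, is the least CVaR among policies with label frequencies $\bm\theta$.

For $\eta>0$, minimize $\CVaR_\alpha(S+b_{f(X)})$ subject to $\Pm(f=k)\le\theta_k+\eta$ for all $k$. This problem is strictly feasible, so its value equals its dual value, a convex function of $\bm\theta$. As $\eta\downarrow0$, the value tends to $\CVaR_\alpha(V_{\bm\theta})$, which is therefore convex in $\bm\theta$. By \eqref{eq:cvar},
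\[
\E(V_{\bm\theta}-t)_+=\sup_{\alpha\in(0,1)}\alpha\big[\CVaR_\alpha(V_{\bm\theta})-t\big]
\]
is then jointly convex in $(\bm\theta,t)$. Add $\sum_ka_k\theta_k$, for any $\bm a\in\R^K$, and minimize over $\bm\theta$. By the rearrangement inequality, this is the same as minimizing over all policies. We conclude that $t\mapsto\E u(S-t)$ is convex for every function
\begin{equation}\label{eq:hinge}
u(y)=\min_k\,[a_k+(y+b_k)_+].
\end{equation}

Let $J$ be a finite union of closed intervals in $(-\Delta,0)$, and let $u(y)$ be the length of $(J\cup[0,\infty))\cap(-\infty,y]$. This $u$ has the form \eqref{eq:hinge}: take for $-b_k$ the left endpoints of the components of $J\cup[0,\infty)$, and set $a_k=u(-b_k)$. Indeed, the $k$-th function in \eqref{eq:hinge} dominates $u$, with equality on the $k$-th component and on the gap before it.

Let $\psi_\sigma$ be the density of $\nu*\mathcal N(0,\sigma^2)$. Then $t\mapsto\int u(y-t)\psi_\sigma(y)\,dy$ is convex too. Its second derivative is
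\[
\psi_\sigma(t)-\int_J\psi_\sigma'(t+y)\,dy\ge0.
\]
Taking the supremum of the integral over $J$ gives \eqref{eq:crit}. By Lemma~\ref{lem:crit}, $\psi_\sigma$ is the density of $A_\sigma+L_\sigma U\Delta$ for some $L_\sigma\ge1$.

An interval not contained in $[-3R,3R]$ has at least half of its length outside $[-R,R]$. So the pairs $(A_\sigma,L_\sigma)$, $\sigma\le1$, are tight. Any weak limit point as $\sigma\downarrow0$ exhibits $\nu$ as $\Delta$-flat.
\end{proof}

With several unsmoothed functionals, Assumption~\ref{as:3} asks for more spread. In the isotropic Gaussian case, the amount is right up to the factor $\sqrt{\pi/(4\ln2)}<1.07$.

\begin{theorem}\label{thm:gauss}
A Gaussian vector with covariance $\Sigma\succ0$ is $\bm\Delta$-flat if $\bm v^\top\Sigma^{-1}\bm v\le8\ln2$ whenever $|v_i|=\Delta_i$ for all $i$.

In particular, for $r$ independent $\mathcal N(0,\sigma^2)$ baselines and unit widths, Assumption~\ref{as:3} holds if $\sigma^2\ge r/(8\ln2)$. If $0<\sigma^2<r/(2\pi)$, strong duality can fail although all other hypotheses of Theorem~\ref{thm:main} hold, including both (a) and (b).
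\end{theorem}
\begin{proof}
We first recover Wilson's scalar constant. Let $\psi(y)\propto e^{-y^2}$, $a=\sqrt{\ln2}$ and $\Delta=2a$. Condition \eqref{eq:crit} is trivial unless $t=a+y$ with $|y|\le a$. There it reads
\[
e^{-(a+y)^2}+e^{-(a-y)^2}=e^{-y^2}\cosh(2ay)\ge1.
\]
This holds at $y=0$ and at $|y|=a$. It holds in between because $\ln\cosh(2ay)-y^2$ is concave in $y^2$. By scaling, a scalar Gaussian of variance at least $1/(8\ln2)$ is $1$-flat. For $\bm v\ne\bm0$, a Gaussian vector can be written as $\bm A+\xi\bm v$, with $\xi\sim\mathcal N(0,1/\bm v^\top\Sigma^{-1}\bm v)$ independent of $\bm A$. This proves the positive statements.

For the negative one, let $\bm X=(S_1,\dots,S_r)$ and let $f$ take values in $\{0,1\}$. With $p=2$, minimize $\E\{1-f\}$ subject to
\[
R_i(f)=\E\{S_i+f\}+\mathrm{Var}(S_i+f)\le c,\quad i\in\mathbb N_r^+.
\]
Let $N$ be the standard normal distribution function. Given $\E f=\theta$, the quantity $\E\{f\sum_iS_i\}$ is minimized by the indicator $f_\theta$ of $\{\sum_iS_i\le\sigma\sqrt rN^{-1}(\theta)\}$. So the average of the $R_i(f)$, $i\ge1$, is at least
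\[
V(\theta)=\sigma^2+2\theta-\theta^2-\frac{2\sigma}{\sqrt r}N'(N^{-1}(\theta)),
\]
and $R_i(f_\theta)=V(\theta)$ for all $i\ge1$, by symmetry. We have $V'(\theta)=2-2\theta+2\sigma N^{-1}(\theta)/\sqrt r>0$ on $[1/2,1)$. For $c=V(1/2)$, Slater's CQ thus holds and $\mathsf P^*=1/2$.

However, $V''(1/2)=-2+2\sigma\sqrt{2\pi/r}<0$. Averaging the Lagrangian over $f_{1/2\pm\delta}$, with $\delta$ small, gives $\mathsf D(\bm\lambda)<1/2$ for every $\bm\lambda\ne\bm0$. Also $\mathsf D(\bm0)=0$.
\end{proof}

\section{The Distribution-Free Case}
We finally return to the hypotheses of \cite[Theorem 3]{KP}, and ask which risk measures need no baseline at all. Let $\mu$ be nonatomic. Let $\mathcal R$ be the class of continuous, convex, positively homogeneous $\rho\colon\Lp(\mu)\to\R$ with $\rho(Z+t)=\rho(Z)+t$ for $t\in\R$. It contains all real-valued coherent risk measures, law invariant or not. Outer measures now act through $R_i(\bm f)=\rho_i(Z_i(\bm f)\circ\bm X_i)$. Each $\rho\in\mathcal R$ defines a seminorm
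\[
\|Z\|_\rho\triangleq\max\{\rho(Z),\rho(-Z)\}\le\kappa_\rho\|Z\|_p,
\]
for some finite $\kappa_\rho$.

A \emph{sign on} a set $B$ is a mean-zero function whose modulus is $1_B$. A continuous seminorm on $\Lp$ is \emph{hereditarily narrow} if, for every $B$ of positive measure and every nonatomic sub-$\sigma$-algebra $\mathscr G$ on $B$, there are $\mathscr G$-measurable signs on $B$ of arbitrarily small seminorm. We apply the same term to $\rho$ through $\|\cdot\|_\rho$, and to an operator $T$ through $\|T\cdot\|$.

By \cite[Proposition 2.5]{KKW}, the sum of two hereditarily narrow operators from $\Lp$ of a nonatomic probability space to a Banach space is hereditarily narrow. Mapping into a direct sum gives the same statement for finite sums of seminorms.

\begin{theorem}\label{thm:narrow}
(i) Let all $\rho_i\in\mathcal R$ be hereditarily narrow, all $\Pm_i$ nonatomic, and $\mathcal F$ decomposable. Under Slater's CQ, \eqref{eq:RCL} exhibits strong duality.

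(ii) If $\rho\in\mathcal R$ is not hereditarily narrow, strong duality fails for some strictly feasible instance with decomposable $\mathcal F$, bounded nonnegative losses, all $\Pm_i$ uniform on $[0,1]$, and every outer measure equal to $\rho$ or to the expectation.
\end{theorem}
\begin{proof}
(i) Let $\Pm$ be the average of the $\Pm_i$. Each $\|V\|_{(i)}\triangleq\|V\circ\bm X_i\|_{\rho_i}$ is a continuous seminorm on $\Lp(\Pm_i)$, and hence on $\Lp(\Pm)$. We show that it is hereditarily narrow on the latter.

Given $B$ and $\mathscr G$, split $B$ into $n$ sets in $\mathscr G$ of equal $\Pm$-measure. Each piece supports a $\mathscr G$-measurable $\pm1$-valued function of seminorm at most $n^{-2}$. This is trivial for a $\Pm_i$-null piece. For the others, $\mathscr G$ is nonatomic under $\Pm_i\ll\Pm$, and we apply the hypothesis to its preimage under $\bm X_i$. Changing the signs of these functions as needed, their sum has $\Pm$-mean at most $1/n$ in modulus. Flipping the sum on a set in $\mathscr G$ of measure at most $1/n$ gives a sign on $B$ of seminorm $O(n^{-1/p})$.

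It follows that $\sum_i\|\cdot\|_{(i)}$ is hereditarily narrow. Given $\bm f^1,\bm f^2$, put $V_i=(Z_i(\bm f^1)-Z_i(\bm f^2))/2$. Approximate each $V_i$ in $\Lp(\Pm_i)$, within $\varepsilon/(2\kappa_{\rho_i})$, by a function constant on the cells of a common finite partition. Choosing a sign of small enough seminorm on each nonnull cell gives $h\colon\R^d\to\{\pm1\}$ with $\|hV_i\|_{(i)}\le\varepsilon$ for all $i$. Let $\bm f$ equal $\bm f^1$ on $\{h=1\}$ and $\bm f^2$ elsewhere. Then
\[
Z_i(\bm f)=\tfrac12Z_i(\bm f^1)+\tfrac12Z_i(\bm f^2)+hV_i,
\]
so sublinearity gives \eqref{eq:mid}, and Lemma~\ref{lem:sep} applies.

(ii) Assume strong duality for all such instances, and fix $B\subseteq\Omega$, $\mathscr G$ and $n$. Let $\xi$ be $\mathscr G$-measurable and uniform under $\mu(\cdot|B)$. Let $\xi_1,\dots,\xi_n$ be independent and uniform under $\mu(\cdot|B^c)$; they are not needed if $B^c$ is null. Each $X_k=\xi1_B+\xi_k1_{B^c}$ is uniform on $[0,1]$. Over Borel $f\colon[0,1]\to\{-1,0,1\}$, minimize $\int_0^1(1-|f|)$ subject to
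\[
\int_0^1(|f|\pm f)\le1,\qquad\rho\big((|f|\pm f)(X_k)\big)\le1,\quad k\le n.
\]
The policy $f\equiv0$ is strictly feasible. The Lagrangian averages to zero over $f\equiv1$ and $f\equiv-1$, so strong duality gives $\mathsf P^*=0$.

Take a feasible $f$ with objective at most $1/n$. Then $|\int_0^1f|\le1/n$. Translation equivariance, subadditivity and feasibility give
\[
\rho(\pm f(X_k))\le\rho(1-|f(X_k)|)\le\kappa_\rho n^{-1/p}.
\]
Now write
\[
1_Bf(\xi)=\frac1n\sum_kf(X_k)-1_{B^c}\frac1n\sum_kf(\xi_k).
\]
The last term is bounded by $1$ and has second moment at most $2/n$. Hence $\|1_Bf(\xi)\|_\rho\to0$ as $n\to\infty$. Changing $f$ on a set of length at most $2/n$ turns $1_Bf(\xi)$ into a $\mathscr G$-measurable sign on $B$, whose seminorm still tends to zero. So $\rho$ is hereditarily narrow.
\end{proof}

\begin{remark}
The class in Theorem~\ref{thm:narrow} goes beyond smoothed measures. Let $B_1,B_2,\dots$ be independent events of probability $1/2$ that generate $\mathscr F$, and consider the worst-group risk $\rho(Z)=\sup_n\E\{Z|B_n\}$ on $\mathcal L_1(\mu)$. Its seminorm comes from an operator into the space of convergent sequences, which is isomorphic to $c_0$. Every operator from $\mathcal L_1$ into a space with an unconditional basis is hereditarily narrow, by a result of Rosenthal \cite[Corollary 4.5]{KKW}. Yet $\rho=\rho(\E\{\cdot|\bm H\})$ would force every $B_n$ to be $\bm H$-measurable, leaving nothing to average over.
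\end{remark}

\begin{remark}
The only law-invariant member of this class is the expectation. Indeed, all signs on a given set have the same law, so their seminorm must vanish. Averaging over a partition into $n$ sets of equal measure gives $\|1_B-1/n\|_\rho=0$ whenever $\mu(B)=1/n$. Such indicators span a dense subspace, so $\|Z-\E Z\|_\rho=0$ and $\rho(Z)=\E Z$ for all $Z$. For CVaR, MAD and every other nonlinear law-invariant member of $\mathcal R$, some hypothesis beyond those of \cite{KP} is therefore unavoidable.
\end{remark}

\section{Conclusion}
We proved strong duality for nonconvex risk-constrained learning with unsmoothed risk-averse outer measures, under a flatness condition on the policy-independent part of the conditional risks. The condition is exact for one such functional, and nearly exact for any number of them under isotropic Gaussian baselines. When only nonatomicity is assumed, the admissible coherent risk measures are precisely the hereditarily narrow ones. We have not treated several general law-invariant measures whose excess risks are not pairwise ordered, and the exact multivariate Gaussian threshold remains open.

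\end{document}
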